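# Moment Determinacy and Non-Inclusion of Analytic Functions in Reproducing Kernel Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a continuous translation-invariant kernel on the real line that tends to zero at infinity and whose spectral measure is determined by its moments. We prove that its reproducing kernel Hilbert space on a set with an accumulation point contains the restriction of an analytic function on $\mathbb R$ only if that function tends to zero at infinity. Neither analyticity of the kernel nor Carleman's condition is needed. Determinacy is also necessary when the spectral density is unimodal, though not in general. For continuous isotropic kernels on $\mathbb R^d$, we show that a version of non-inclusion that is uniform over finite grids holds exactly when the radial spectral measure has infinite index of determinacy.

## 1 Introduction

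Membership of a function in a reproducing kernel Hilbert space (RKHS) decides whether the standard error bounds for kernel interpolation apply to it (Wendland, 2005, Chapter 11). It also decides whether its coefficient can be estimated without error in regression with correlated noise (Dette and Zhigljavsky, 2021). For the Gaussian kernel, constants and polynomials were excluded by Steinwart et al. (2006) and Minh (2010).

Karvonen (2021, Theorem 2.7) treated kernels $\varphi((x-y)^2)$ on $\mathbb R$ with $\varphi$ analytic, non-negative and decaying to zero. He showed that, on a set with an accumulation point, the RKHS contains no restriction of an analytic function that stays away from zero near $+\infty$ or $-\infty$. His proof depends on every element of the RKHS being analytic. Dette and Zhigljavsky (2021) need only moment determinacy assumptions on the spectral measure, but their theorems concern polynomials on sets with non-empty interior. A later version of Karvonen's paper (Karvonen, 2026, Theorem 2.4) excludes polynomials on such sets in $\mathbb R^d$ if the spectral density decays exponentially. It also includes them on bounded sets under a lower bound of Beurling–Malliavin type.

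We show that analyticity of the kernel can be replaced by determinacy for all analytic functions, and we settle in what sense determinacy is necessary. All kernels are continuous and translation-invariant.

- For kernels on $\mathbb R$ that decay to zero, Karvonen's conclusion holds whenever the spectral measure is determinate. The kernel may change sign, and the function only has to fail to tend to zero. For unimodal spectral densities, determinacy is necessary and sufficient (Theorem 2.9).
- For isotropic kernels on $\mathbb R^d$, infinite index of determinacy of the radial spectral measure is equivalent to the following property. The norm of the interpolant of any analytic function on a large grid in a fixed cube approaches the global RKHS norm of the function, finite or infinite, wherever the points are placed (Theorem 2.6).
- Section 3 gives a determinate kernel that lies in no quasi-analytic Denjoy–Carleman class. It also gives an indeterminate kernel for which Karvonen's conclusion holds, so unimodality cannot simply be dropped.

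The main step is an identity theorem. Under infinite index of determinacy, an element of the RKHS that has the Taylor series of an analytic function at one point coincides with that function (Theorem 2.3). For constants on the line, this and its converse are essentially Lemma 2.7 of Dette and Zhigljavsky (2021).

Our argument was suggested by a theorem of Yuditskii (2000), according to which adding a measure with an exponential moment preserves infinite index of determinacy; see also Borichev and Sodin (2011). Fourier transforms of such measures are bounded and holomorphic in a strip, whereas we need arbitrary analytic functions. Bounding polynomials by dividing by the transform of an annihilating functional is a classical device of weighted approximation. The role of the radial measure in rotation-invariant moment problems goes back to Berg and Thill (1991).

## 2 Results

Throughout, $K(x,y)=k(x-y)$ is a real, continuous, positive-semidefinite kernel on $\mathbb R^d$. Its spectral measure $\mu$ is the finite symmetric measure with $k(x)=\int e^{ix\cdot\xi}\,d\mu(\xi)$. The RKHS $H_K(\mathbb R^d)$ consists of the real-valued functions of the form

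$$f(x)=\int e^{ix\cdot\xi}g(\xi)\,d\mu(\xi),\qquad g\in L^2(\mu), \tag{2.1}$$

and $\|f\|_K=\|g\|_{L^2(\mu)}$. For arbitrary $g\in L^2(\mu)$, the real and imaginary parts of (2.1) lie in $H_K(\mathbb R^d)$. Every element is bounded. If $k$ tends to zero at infinity, so does every element, being a uniform limit of linear combinations of translates of $k$.

For a function $h$ defined on $\Omega\subset\mathbb R^d$, put

$$\|h\|_\Omega=\inf\{\|f\|_K : f\in H_K(\mathbb R^d),\ f=h\text{ on }\Omega\}\in[0,\infty].$$

Thus $h|_\Omega\in H_K(\Omega)$ exactly when $\|h\|_\Omega<\infty$. For finite $X$, Aronszajn's characterisation (Paulsen and Raghupathi, 2016, Theorem 3.11) says that $\|h\|_X$ is the least $C$ such that

$$\Big|\sum_{x\in X}a_xh(x)\Big|\le C\,\Big\|\sum_{x\in X}a_xe^{ix\cdot\xi}\Big\|_{L^2(\mu)}\quad\text{for all real }a_x. \tag{2.2}$$

The *radial spectral measure* $\nu$ is the average of the images of $\mu$ under $\xi\mapsto|\xi|$ and $\xi\mapsto-|\xi|$. The kernel is *isotropic* if $\mu$ is invariant under orthogonal maps. In that case

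$$\int F\,d\mu=\iint F(t\theta)\,d\nu(t)\,d\sigma(\theta), \tag{2.3}$$

where $\sigma$ is the uniform probability measure on the unit sphere. If $d=1$, then $K$ is isotropic and $\nu=\mu$.

"Analytic" means real analytic, and a smooth function is *flat* at a point if it vanishes there with all its derivatives. For a measure $\tau$ and a polynomial $P$, write $|P|_\tau=(\int|P(i\xi)|^2\,d\tau(\xi))^{1/2}$.

A measure $\tau$ on $\mathbb R$ is *determinate* if all its moments are finite and no other positive measure has the same moments. We call it *stably determinate* if $t^{2m}d\tau(t)$ is determinate for every integer $m\ge0$. This is infinite index of determinacy in the sense of Berg and Durán (1995), with finitely supported measures included.

The first two parts of the next theorem are classical (Akhiezer, 1965, Chapters 2 and 3). For the third, see Berg and Durán (1995) or Berg et al. (2025, Section 4).

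**Theorem 2.1.** *Let $\tau$ be a measure on $\mathbb R$ with finite moments, and let $Q$ range over complex polynomials.*

1. *If $\tau$ is determinate, then polynomials are dense in $L^2(\tau)$, and there is no $C$ such that $|Q(-i)|\le C\|Q\|_{L^2(\tau)}$ for all $Q$.*
2. *If $\tau$ is not determinate, then for each $\varepsilon>0$ there is $C$ such that $|Q(z)|\le Ce^{\varepsilon|z|}\|Q\|_{L^2(\tau)}$ for all $Q$ and $z\in\mathbb C$. If, in addition, the support of $\tau$ has an accumulation point, then polynomials are not dense in $L^2(\tau)$.*
3. *If $\tau$ is determinate and its support has an accumulation point, then $\tau$ is stably determinate.*

### 2.1 General Result

Our first result does not involve a kernel. Its proof uses the following theorem of Ahlfors and Heins (1949). If $L\not\equiv0$ is bounded and holomorphic in $\operatorname{Re}s>0$, then there is $\kappa\ge0$ such that $|L(s)|\le Ce^{-\kappa\operatorname{Re}s}$ and

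$$\lim_{r\to\infty}r^{-1}\log|L(re^{i\theta})|=-\kappa\cos\theta\quad\text{for almost every }\theta\in(-\pi/2,\pi/2).$$

**Proposition 2.2.** *Let $\tau$ be a symmetric, stably determinate measure on $\mathbb R$. Let $f:\mathbb R\to\mathbb C$ be smooth, and suppose that for some $A$,*

$$\sup_{x\in\mathbb R}|P(\partial)f(x)|\le A|P|_\tau\quad\text{for all complex polynomials }P.$$

*If $h$ is analytic on an open interval $I$ and $f-h$ is flat at a point of $I$, then $f=h$ on $I$.*

**Proof.** The set of points at which $u=f-h$ is flat is closed in $I$, so it suffices to show that it is open. The hypothesis on $f$ is invariant under translation and reflection. We may therefore assume that $u$ is flat at $0$, and need only show that it vanishes on some interval to the right of $0$. Suppose that it does not.

Fix $a>0$ with $[0,a]\subset I$. Choose $\varepsilon\in(0,a/2]$ and $M$ such that $|h^{(n)}|\le Mn!\,\varepsilon^{-n}$ on $[0,a]$ for all $n$. For $P(s)=\sum_np_ns^n$, define

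$$[P]=\sum_n|p_n|\,n!\,\varepsilon^{-n},\qquad N(P)=|P|_\tau+[P].$$

Then

$$|P(s)|\le[P]e^{\varepsilon|s|}\ \text{ on }\mathbb C,\qquad |P(\partial)h|\le M[P]\ \text{ on }[0,a]. \tag{2.4}$$

Below, $C$ denotes constants that are independent of $P$, $s$ and $n$.

*Step 1: an estimate in a sector.* Put $L(s)=\int_0^ae^{-sx}u(x)\,dx$ and $Q_s(\zeta)=(P(\zeta)-P(s))/(\zeta-s)$. For smooth $v$,

$$\partial\big(e^{-sx}Q_s(\partial)v\big)=e^{-sx}\big(P(\partial)-P(s)\big)v.$$

Let $\operatorname{Re}s>0$. Integrate this identity over $[0,\infty)$ with $v=f$, whose derivatives are bounded, and over $[0,a]$ with $v=h$. On subtracting, the boundary terms at $0$ cancel by flatness, and we obtain

$$P(s)L(s)=\int_0^\infty e^{-sx}P(\partial)f\,dx-\int_0^ae^{-sx}P(\partial)h\,dx-P(s)\int_a^\infty e^{-sx}f\,dx+e^{-sa}Q_s(\partial)h(a).$$

Since $j!\,l!\le n!$ when $j+l=n-1$,

$$|Q_s(\partial)h(a)|\le M\sum_n|p_n|\sum_{j+l=n-1}|s|^j\,l!\,\varepsilon^{-l}\le M\varepsilon[P]e^{\varepsilon|s|}.$$

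If $|s|\ge1$ and $|\arg s|\le\pi/3$, then $\operatorname{Re}s\ge1/2$ and $\varepsilon|s|\le a\operatorname{Re}s$. Each of the four terms is then at most $CN(P)$. Hence

$$|P(s)L(s)|\le CN(P)\quad\text{if }|s|\ge1\text{ and }|\arg s|\le\pi/3. \tag{2.5}$$

*Step 2: an estimate in the plane.* Apply the Ahlfors–Heins theorem to $L$. If $\kappa>0$, the Paley–Wiener theorem shows that $u=0$ on $[0,\min(a,\kappa)]$, contrary to our assumption. So $\kappa=0$.

Put $\delta=\varepsilon/(4e)$. There are $\theta_1\in(\pi/6,\pi/3)$, $\theta_2\in(-\pi/3,-\pi/6)$ and $r_0\ge1$ such that $|L(re^{i\theta_j})|\ge e^{-\delta r}$ for $r\ge r_0$. Using (2.5) for $r\ge r_0$ and (2.4) for $r<r_0$, we get

$$|P(s)|\le CN(P)e^{\delta|s|} \tag{2.6}$$

on the rays $\arg s=\theta_1,\theta_2$. The polynomial $\overline{P(-\bar s)}$ has the same value of $N$ as $P$. Hence (2.6) also holds on the rays $\arg s=\pi-\theta_1,\pi-\theta_2$.

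The four rays divide the plane into sectors of opening less than $2\pi/3$. In the sector with bisector $\arg s=\omega$, we have $\operatorname{Re}(se^{-i\omega})\ge|s|/2$. Thus $P(s)\exp(-2\delta se^{-i\omega})$ tends to zero at infinity in the sector and is bounded by $CN(P)$ on its sides. By the maximum principle, $|P(s)|\le CN(P)e^{2\delta|s|}$ on $\mathbb C$. Cauchy's estimate on $|s|=n/(2\delta)$, together with $n!\le n^n$, gives

$$|p_n|\,n!\,\varepsilon^{-n}\le C\,2^{-n}N(P). \tag{2.7}$$

*Step 3: absorption.* Choose $m$ such that $C2^{1-m}\le1/2$, with $C$ as in (2.7), and let $P(s)=s^mQ(s)$. Summing (2.7) over $n\ge m$ gives $[P]\le\frac12(|P|_\tau+[P])$, that is, $[P]\le|P|_\tau$. By (2.4), every polynomial $Q$ therefore satisfies

$$|Q(1)|\le e^{\varepsilon}\Big(\int|Q(it)|^2\,t^{2m}\,d\tau(t)\Big)^{1/2}.$$

This contradicts Theorem 2.1(1) for the determinate measure $t^{2m}d\tau$. ∎

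### 2.2 Analytic Functions

We pass to $\mathbb R^d$ by means of spherical means. The last paragraph of the proof is the argument from the support theorem for the Radon transform (Helgason, 1999, Chapter I). Note that the elements of $H_K(\mathbb R^d)$ are smooth when $\nu$ has finite moments.

**Theorem 2.3.** *Suppose that $\nu$ is stably determinate. Let $U\subset\mathbb R^d$ be open and connected, let $h:U\to\mathbb R$ be analytic, and let $f\in H_K(\mathbb R^d)$. If $f-h$ is flat at a point of $U$, then $f=h$ on $U$.*

**Proof.** As before, it suffices to assume that $u=f-h$ is flat at $0$ and to show that it vanishes near $0$. Choose $M$ and $\rho>0$ such that $|\partial^\beta h(0)|\le M|\beta|!\,\rho^{-|\beta|}$ for all $\beta$. Choose $r_0\in(0,\rho/\sqrt d]$ such that $U$ contains the ball $|x|<r_0$.

With $g$ as in (2.1), define for each multi-index $\alpha$

$$F_\alpha(r)=\int\cos(r|\xi|)\,(i\xi)^\alpha g(\xi)\,d\mu(\xi),\qquad r\in\mathbb R.$$

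The Cauchy–Schwarz inequality gives $|P(\partial)F_\alpha|\le\|f\|_K|P|_\tau$, where $d\tau=t^{2|\alpha|}d\nu$ is stably determinate. The odd derivatives of $F_\alpha$ vanish at $0$, and

$$|F_\alpha^{(2n)}(0)|=|\Delta^n\partial^\alpha f(0)|=|\Delta^n\partial^\alpha h(0)|\le Md^n(2n+|\alpha|)!\,\rho^{-2n-|\alpha|}.$$

So the Taylor series of $F_\alpha$ converges on $(-r_0,r_0)$, an interval that does not depend on $\alpha$. By Proposition 2.2, its sum there is $F_\alpha$.

Since $\int e^{ir\theta\cdot\xi}d\sigma(\theta)=\int\cos(r\theta_1|\xi|)\,d\sigma(\theta)$, we have

$$\int\partial^\alpha f(r\theta)\,d\sigma(\theta)=\int F_\alpha(r\theta_1)\,d\sigma(\theta),$$

which is analytic in $r\in(-r_0,r_0)$. The corresponding mean of $\partial^\alpha h$ is also analytic there. Their difference is flat at $r=0$, so it vanishes on $(-r_0,r_0)$.

Let $\mathcal S$ be the set of smooth functions on $|x|<r_0$ all of whose derivatives, including that of order zero, have mean zero on every sphere centred at $0$. We have shown that $u\in\mathcal S$. If $v\in\mathcal S$, the divergence theorem gives

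$$\int_{|x|=r}x_jv\,dS=r\int_{|x|<r}\partial_jv\,dx=0.$$

The same holds for each derivative of $v$, so $x_jv\in\mathcal S$ by the Leibniz rule. Hence $u$ is orthogonal to all polynomials on each sphere, and $u=0$ on $|x|<r_0$. ∎

For isotropic kernels with finite spectral moments, failure of the hypothesis has the opposite effect.

**Lemma 2.4.** *Let $K$ be isotropic. Suppose that $\nu$ has finite moments and that $t^{2m}d\nu$ is not determinate for some $m\ge0$. If $h$ is real-valued and analytic near $x_0$, then there is $f\in H_K(\mathbb R^d)$ with $\partial^\alpha f(x_0)=\partial^\alpha h(x_0)$ for all $|\alpha|\ge m$.*

**Proof.** Take $x_0=0$, and choose $M$ and $\rho$ with $|\partial^\alpha h(0)|\le M\alpha!\,\rho^{-|\alpha|}$. Let $P(\xi)=\sum_{|\alpha|\ge m}p_\alpha\xi^\alpha$ be a polynomial with homogeneous parts $P_n$, and let $\varepsilon>0$. For a unit vector $\theta$, apply Theorem 2.1(2) with $\varepsilon/2$ to the polynomial $t^{-m}P(it\theta)$. This gives

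$$|P(iz\theta)|^2\le C^2e^{2\varepsilon|z|}\int|P(it\theta)|^2\,d\nu(t),\qquad z\in\mathbb C,$$

with $C$ independent of $P$ and $\theta$. Cauchy's estimate and (2.3) yield

$$n!\,\|P_n\|_{L^2(\sigma)}\le C(e\varepsilon)^n|P|_\mu.$$

Let $Z$ be a standard Gaussian vector in $\mathbb R^d$. Keeping only the top-degree terms in the Hermite expansion of $P_n$, we get

$$\sum_{|\alpha|=n}\alpha!\,|p_\alpha|^2\le\mathbb E|P_n(Z)|^2=\mathbb E|Z|^{2n}\,\|P_n\|_{L^2(\sigma)}^2\le(2d)^nn!\,\|P_n\|_{L^2(\sigma)}^2.$$

Because $\sum_{|\alpha|=n}\alpha!\le d^nn!$, the Cauchy–Schwarz inequality now gives

$$|P_n(\partial)h(0)|\le MC\big(\sqrt2\,de\varepsilon/\rho\big)^n|P|_\mu.$$

For small $\varepsilon$ these bounds are summable, so $|P(\partial)h(0)|\le C'|P|_\mu$. By the Hahn–Banach and Riesz theorems, there is $g\in L^2(\mu)$ with $\int(i\xi)^\alpha g\,d\mu=\partial^\alpha h(0)$ for $|\alpha|\ge m$. The real part of (2.1) is the required function. ∎

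### 2.3 Isotropic Kernels

A *grid of order $n$* is a product of $d$ subsets of $\mathbb R$ with $n$ points each. For $d=1$ it is any set of $n$ points. Fix a closed cube $D$ with sides of positive length parallel to the axes, and put

$$\gamma_n(h)=\inf\{\|h\|_X:X\subset D\text{ is a grid of order }n\}.$$

This sequence is non-decreasing in $n$. When the kernel matrix is invertible, $\|h\|_X$ is the norm of the kernel interpolant of $h$ on $X$. Then $\|h\|_X^{-2}$ is the variance of the best linear unbiased estimator of the coefficient of $h$ under noise with covariance $K$. So $\gamma_n(h)\to\infty$ says that this variance tends to zero uniformly over grid designs.

**Lemma 2.5.** *Let $K$ be isotropic and let $\nu$ have infinite support. Let $h:D\to\mathbb R$ be smooth near an interior point $x_0$ of $D$. Suppose that $|P(\partial)h(x_0)|\le C|P|_\mu$ for all real polynomials $P$ with $|P|_\mu<\infty$. Then $\gamma_n(h)\le C$ for every $n$.*

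**Proof.** Take $x_0=0$ and suppose that $\gamma_n(h)>C'>C$. For small $\eta>0$, apply (2.2) to the grid $\eta\{0,\dots,n-1\}^d$. It provides a real linear combination $\Lambda_\eta$ of evaluations at the grid points such that

$$|\Lambda_\eta h|>C'\|\Lambda_\eta e_\xi\|_{L^2(\mu)},\qquad\text{where }e_\xi(x)=e^{ix\cdot\xi}.$$

Expand $\Lambda_\eta$ in the forward difference quotients at $0$ of orders $\alpha\in\{0,\dots,n-1\}^d$, and normalise the coefficient vector to have length one. Along a sequence $\eta\to0$, these vectors converge to the coefficients of a polynomial $P\ne0$. Then $\Lambda_\eta h\to P(\partial)h(0)$, and $\Lambda_\eta e_\xi\to P(i\xi)$ for every $\xi$.

Fatou's lemma gives $C'|P|_\mu\le|P(\partial)h(0)|<\infty$, and the hypothesis then forces $|P|_\mu=0$. But $t\mapsto P(it\theta)$ is a non-zero polynomial for almost every $\theta$, so $|P|_\mu>0$ by (2.3). ∎

**Theorem 2.6.** *For an isotropic kernel $K$, the following are equivalent.*

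- (a) *The radial spectral measure $\nu$ is stably determinate.*
- (b) *For every connected open $U\supset D$ and every analytic $h:U\to\mathbb R$, we have $\lim_{n\to\infty}\gamma_n(h)=\|h\|_U\in[0,\infty]$.*
- (c) *For every non-constant polynomial $p$, we have $\gamma_n(p)\to\infty$.*

*The implication from (a) to (b) holds without isotropy. If $K$ is isotropic and $\nu$ is not determinate, then $\sup_n\gamma_n(h)<\infty$ for every $h$ that is analytic near $D$.*

**Proof.** *(a) implies (b).* Let $\gamma=\lim_n\gamma_n(h)$. Clearly $\gamma\le\|h\|_U$, so we may assume that $\gamma<\infty$. Choose $f_n\in H_K(\mathbb R^d)$ with $\|f_n\|_K\le\gamma+1/n$ that agrees with $h$ on a grid of order $n^2$ in $D$. By the pigeonhole principle, this grid contains a grid $Y_n$ of order $n$ and diameter $O(1/n)$.

Along a subsequence, $Y_n$ shrinks to a point $x_0\in D$ and $f_n$ converges weakly to some $f$ with $\|f\|_K\le\gamma$. Since $\mu$ has finite moments, (2.1) shows that $\partial^\alpha f_n(x_0)\to\partial^\alpha f(x_0)$ and $\sup_n\|\partial^\alpha f_n\|_\infty<\infty$ for every $\alpha$.

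Fix $\alpha$. For large $n$, a tensor-product divided difference of $f_n-h$ of order $\alpha$ at points of $Y_n$ is defined and equals zero. By the Hermite–Genocchi formula, it is an average of $\partial^\alpha(f_n-h)/\alpha!$ over the convex hull of $Y_n$. In the limit, $\partial^\alpha(f-h)(x_0)=0$. Theorem 2.3 gives $f=h$ on $U$, so $\|h\|_U\le\gamma$.

*(b) implies (c).* A non-constant polynomial is unbounded, so $\|p\|_{\mathbb R^d}=\infty$.

*The last assertion.* Let $\nu$ not be determinate. Its support is then infinite, and we verify the hypothesis of Lemma 2.5 at the centre $x_0$ of $D$.

If $\nu$ has finite moments, Lemma 2.4 with $m=0$ gives $f$ with the same Taylor series as $h$ at $x_0$. Then $|P(\partial)h(x_0)|\le\|f\|_K|P|_\mu$ by (2.1).

If instead $\int t^{2m}d\nu=\infty$ for some $m$, then (2.3) shows that $|P|_\mu=\infty$ whenever $\deg P\ge m$. The polynomials with $|P|_\mu<\infty$ thus form a finite-dimensional space on which $|\cdot|_\mu$ is a norm. The hypothesis again holds for some $C$.

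*(c) implies (a).* By the last assertion, (c) implies that $\nu$ is determinate. Suppose that $t^{2m}d\nu$ is not determinate for some $m\ge1$. Apply Lemma 2.4 to $h(x)=x_1^m$ at the centre of $D$. We obtain $f\in H_K(\mathbb R^d)$ whose Taylor series there is a polynomial $p$ of degree exactly $m$. By Lemma 2.5, $\gamma_n(p)$ is bounded, which contradicts (c). ∎

By Theorem 2.1(3), condition (a) reduces to determinacy of $\nu$ whenever the support of $\nu$ has an accumulation point. This is the case for every non-zero kernel with a spectral density.

**Corollary 2.7.** *Suppose that $\nu$ is stably determinate. Let $\Omega\subset\mathbb R^d$ either have positive Lebesgue measure or be a product of $d$ subsets of $\mathbb R$ that each have an accumulation point. Then $\|h\|_\Omega=\|h\|_{\mathbb R^d}$ for every analytic $h:\mathbb R^d\to\mathbb R$. In particular, if $k$ tends to zero at infinity and $h$ does not, then $h|_\Omega\notin H_K(\Omega)$.*

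**Proof.** There is a cube $D$ such that $\Omega\cap D$ contains grids of every order. For products this is clear. If $\Omega\cap D$ has positive measure, its translates by the points of $-\eta\{0,\dots,n-1\}^d$ have a common point for small $\eta$, by continuity of translation in $L^1$. Hence $\gamma_n(h)\le\|h\|_\Omega\le\|h\|_{\mathbb R^d}$, and Theorem 2.6 applies. ∎

### 2.4 Kernels on the Real Line

It remains to ask whether determinacy is necessary for non-inclusion on each fixed set. We need a family of flat trigonometric series.

Given positive numbers with $\lambda_{n+1}\ge2\lambda_n$, put $\Pi_N(s)=\prod_{j\le N}(1+s^2/\lambda_j^2)$. By partial fractions, $1/\Pi_N$ is the Laplace transform of

$$\psi_N(x)=\sum_{n\le N}c_{n,N}\sin\lambda_nx,\qquad c_{n,N}=\lambda_n\prod_{j\le N,\ j\ne n}\big(1-\lambda_n^2/\lambda_j^2\big)^{-1}.$$

**Lemma 2.8.** *The limits $c_n=\lim_Nc_{n,N}$ are non-zero and satisfy*

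$$|c_n|\le\tfrac32\,\lambda_n/|\Pi_{n-1}(i\lambda_n)|=O(\lambda_n^{-m})\quad\text{for every }m.$$

*The functions $\psi_N$ converge uniformly, with all derivatives, to $\psi(x)=\sum_nc_n\sin\lambda_nx$. This function is flat at $0$ and is not identically zero.*

**Proof.** We have $\prod_{j>n}(1-\lambda_n^2/\lambda_j^2)\ge1-\sum_{l\ge1}4^{-l}=2/3$. This gives $|c_{n,N}|\le|c_n|$ and the first bound. Each factor of $\Pi_{n-1}(i\lambda_n)$ has modulus at least $3$, so $|\Pi_{n-1}(i\lambda_n)|\ge|\Pi_m(i\lambda_n)|$ for $n>m$. This gives the second bound, and hence the convergence. Finally, $\psi_N$ has a zero of order $2N-1$ at $0$, and the coefficients of $\psi$ are non-zero. ∎

Consider the following property, which contains the conclusion of Karvonen (2021, Theorem 2.7).

> **(P)** If $\Omega\subset\mathbb R$ has an accumulation point and $h:\mathbb R\to\mathbb R$ is analytic and does not tend to zero as $|x|\to\infty$, then $h|_\Omega\notin H_K(\Omega)$.

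**Theorem 2.9.** *Let $d=1$, and suppose that $k\not\equiv0$ tends to zero at infinity.*

1. *If $\mu$ is determinate, then (P) holds.*
2. *We have $\gamma_n(1)\to\infty$ if and only if $\mu$ is determinate.*
3. *Suppose that $\mu$ has an even density $w$ that is non-increasing on $(0,\infty)$. Then (P) holds if and only if $\mu$ is determinate. If $\mu$ is not determinate, there is a sequence $x_n\downarrow0$ such that $H_K(\{x_1,x_2,\dots\})$ contains the constants.*

**Proof.** Since $k$ tends to zero, $\mu$ has no atoms, so its support has an accumulation point. Parts 1 and 2 follow from Theorem 2.1(3), Corollary 2.7 and Theorem 2.6.

For part 3, suppose that $\mu$ is not determinate. Its support is then unbounded, so $w>0$ everywhere. The space $H_K(\mathbb R)$ consists of the real functions $\int e^{ixt}G(t)\,dt$ with $\int|G|^2/w<\infty$. Let $\mathcal E$ be the Fréchet space of those for which $\int t^{2m}|G|^2/w<\infty$ for all $m$. It is closed under differentiation, and the maps $f\mapsto f^{(m)}(x)$ are continuous on it.

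*Step 1: $\mathcal E$ contains a non-zero function $u$ that is flat at $0$.* Let $b(x)=\int e^{ixt}\chi(t)\,dt$, where $\chi\not\equiv0$ is real, even, smooth and supported in $[-1,1]$. Then $b$ is a Schwartz function with isolated zeros.

If some moment of $\mu$ is infinite, there is $M$ such that $w(t+1)\ge t^{-M}$ for arbitrarily large $t$. Choose the $\lambda_n\ge2$ of Lemma 2.8 among these $t$, and put $u=\psi b$. The corresponding $G$ is supported where $\big||t|-\lambda_n\big|\le1$ for some $n$, and is $O(|c_n|)$ there. Hence

$$\int t^{2m}|G|^2/w\le C_m\sum_nc_n^2\lambda_n^{2m+M}<\infty.$$

Suppose now that all moments are finite. By Theorem 2.1(2), some non-zero element of $L^2(\mu)$ is orthogonal to the polynomials. So there is a non-zero $u_0\in H_K(\mathbb R)$ that is flat at $0$, and its derivatives are bounded. The function $u_1(x)=u_0(x/2)b(x)$ is a non-zero Schwartz function that is flat at $0$. If $u_j(x)=\int e^{ixt}G_j(t)\,dt$, then

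$$G_1(t)=2\int_{-1}^1G_0(2(t-s))\chi(s)\,ds.$$

For $|t|\ge2$ and $|s|\le1$ we have $w(t)\ge w(2(t-s))$. For $|t|<2$ we have $w(t)\ge w(2)>0$, and $G_1$ is bounded. The Cauchy–Schwarz inequality therefore gives $u_1\in H_K(\mathbb R)$.

Let $u_+$ and $u_-$ be the products of $u_1$ with the indicators of the two half-lines. By flatness, both are Schwartz functions. Put

$$u=u_1*(u_+-u_-)=u_+*u_+-u_-*u_-.$$

The two terms on the right are smooth, are supported on opposite half-lines, and are not both zero. So $u$ is non-zero and flat at $0$. Its function $G$ is $G_1$ times a Schwartz function, so $u\in\mathcal E$.

*Step 2: $\mathcal E$ contains a function $f$ such that $f-1$ is flat at $0$.* Let $g$ represent $u$ in (2.1), and put

$$a_m=\int(1+t^2)^m|g|^2\,d\mu,\qquad W(t)=\sum_{m\ge0}\frac{(1+t^2)^m}{2^ma_m}\in(0,\infty],\qquad d\tau=\frac{d\mu}{W}.$$

The symmetric measure $\tau$ has finite moments. Since $\int|g|^2W\,d\mu=2$, the function $gW$ is a non-zero element of $L^2(\tau)$. It is orthogonal to all polynomials because $u$ is flat. By Theorem 2.1(1), $\tau$ is not determinate.

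Lemma 2.4 now gives the desired $f$ in the RKHS of the kernel with spectral measure $\tau$. That RKHS is contained in $\mathcal E$, because $t^{2m}/W(t)$ is bounded for each $m$.

*Step 3: a category argument.* The set $\mathcal A$ of $f\in\mathcal E$ such that $f-1$ is flat at $0$ is non-empty and closed, hence complete. Suppose that no $f\in\mathcal A$ takes the value $1$ along a sequence $x_n\downarrow0$. Then $\mathcal A$ is the union of the closed sets

$$\mathcal A_n^\pm=\{f\in\mathcal A:\pm(f-1)\ge0\text{ on }[0,1/n]\}.$$

By Baire's theorem, one of them has an interior point $f_0$ relative to $\mathcal A$. The derivative $f_0'$ lies in $\mathcal E$ and is flat at $0$. So for small $\eta>0$, both $f_0+\eta f_0'$ and $f_0-\eta f_0'$ belong to that same set. This means that

$$\eta|f_0'|\le|f_0-1|\quad\text{on }[0,1/n].$$

Since $f_0(0)=1$, Grönwall's inequality gives $f_0=1$ on $[0,1/n]$. This contradicts our supposition. ∎

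Part 3 covers, for instance, every scale mixture of Gaussian kernels that decays to zero.

## 3 Examples

Let $m_{2n}=\int t^{2n}d\mu$. An analytic kernel satisfies Carleman's condition $\sum_nm_{2n}^{-1/(2n)}=\infty$, so its spectral measure is determinate. Theorem 2.9 therefore contains Theorem 2.7 of Karvonen (2021). Under Carleman's condition, Theorem 2.3 could also be deduced from the Denjoy–Carleman theorem. The first example lies beyond that argument.

**A determinate kernel that violates Carleman's condition.** Let $\lambda_l=100^l$ and $E_l=\{t:\big||t|-\lambda_l\big|\le1\}$. Let $\mu$ have density $e^{-\sqrt{|t|}}$ on $\bigcup_{l\ge1}E_l$ and zero elsewhere. Put

$$P_J(t)=\prod_{j=1}^J\big(1-t^2/\lambda_j^2\big)^{4^j}.$$

On $E_l$, the quantity $|1-t^2/\lambda_j^2|$ is at most $\lambda_l^2$ for $j<l$, at most $3/\lambda_l$ for $j=l$, and at most $1$ for $j>l$. Also $\sum_{j<l}4^j\le4^l/3$. Hence on $E_l$ we have $|P_J|\le(3\lambda_l^{-1/3})^{4^l}\le1/2$ if $l\le J$, and $|P_J|\le\lambda_l^{4^l}$ if $l>J$. Consequently

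$$\int|P_J|^{2J}\,d\mu\le4^{-J}\mu(\mathbb R)+4\sum_{l>J}\exp\big(10\,l^24^l+1-10^l\big)\to0.$$

Since $|P_J(i)|\ge1$, Theorem 2.1(2) shows that $\mu$ is determinate. So (P) holds.

On the other hand, for $n\ge2$ choose $l$ with $n\le10^l<10n$. Integrating over $[\lambda_l,\lambda_l+1]$ gives $m_{2n}^{1/(2n)}\ge e^{-6}n^2$, so Carleman's condition fails. Because $|k^{(2n)}(0)|=m_{2n}$, the function $k\in H_K(\mathbb R)$ belongs to no quasi-analytic Denjoy–Carleman class.

**An indeterminate kernel with property (P).** We first choose the sequence in Lemma 2.8 so that $\psi>0$ on $(0,1]$. Start with $\lambda_1=1$, so that $\psi_1=\sin$. Suppose that $\psi_N>0$ on $(0,1]$. Since $\psi_N$ is analytic and vanishes at $0$, there is $\delta_N\in(0,1/N]$ with $\psi_N'>0$ on $(0,\delta_N]$. Comparing Laplace transforms gives

$$\psi_{N+1}(x)=\int_0^x\psi_N'(x-y)\,(1-\cos\lambda_{N+1}y)\,dy.$$

This is positive on $(0,\delta_N]$, and it tends to $\psi_N$ uniformly on $[0,1]$ as $\lambda_{N+1}\to\infty$. Choose $\lambda_{N+1}\ge2\lambda_N$ so large that $\psi_{N+1}\ge(1-2^{-N})\psi_N$ on $[\delta_N,1]$. The limit $\psi$ is then positive on $(0,1]$.

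Put $\varepsilon_n=e^{-\lambda_n^2}$ and $\lambda_{-n}=-\lambda_n$. Let $\mu$ spread the mass $c_n^2\lambda_n^{-3}$ uniformly over each of the two intervals $I_{\pm n}=\pm[\lambda_n-\varepsilon_n,\lambda_n+\varepsilon_n]$. This measure has a density and finite moments, so $k$ is smooth and tends to zero. For $f$ as in (2.1), define

$$T_f(x)=\sum_{n\ne0}e^{i\lambda_nx}\int_{I_n}g\,d\mu.$$

The difference $f-T_f$ is entire, because $|e^{izt}-e^{iz\lambda_n}|\le|z|\varepsilon_{|n|}e^{|z|(|\lambda_n|+1)}$ for $t\in I_n$. The operator $\Pi_N(\partial)$ annihilates the terms of $T_f$ with $|n|\le N$, so Lemma 2.8 gives

$$|\Pi_N(\partial)T_f|\le2\|f\|_K\sum_{n>N}|c_n|\lambda_n^{-3/2}|\Pi_{n-1}(i\lambda_n)|\le3\|f\|_K\sum_{n>N}\lambda_n^{-1/2}\to0. \tag{3.1}$$

Let $h$ be analytic on $\mathbb R$, and suppose that the zeros of $u=f-h$ accumulate at a point, which we may take to be $0$. By Rolle's theorem, $u$ is flat at $0$. Duhamel's formula therefore gives

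$$u(x)=\int_0^x\psi_N(x-y)\,\Pi_N(\partial)u(y)\,dy.$$

The Taylor coefficients of $\Pi_N$ increase to those of an entire function of exponential type zero. Since $u-T_f$ is analytic, Cauchy's estimates show that $\Pi_N(\partial)(u-T_f)$ converges uniformly near $0$ to a real analytic function $v$. Together with (3.1), this yields

$$u(x)=\int_0^x\psi(x-y)v(y)\,dy\quad\text{for small }|x|.$$

If $v\not\equiv0$, then $v$ has a constant sign on each side of $0$ nearby, and so does the odd function $\psi$. Then $0$ would be an isolated zero of $u$. Hence $u$ vanishes near $0$. The accumulation points of the zeros of $u$ thus form a non-empty set that is both open and closed. So $h=f$ tends to zero at infinity, and (P) holds.

To see that $\mu$ is not determinate, consider

$$f(x)=\sum_{n\ge1}c_n\lambda_n^{-2}\sin(\lambda_nx)\,\frac{\sin\varepsilon_nx}{\varepsilon_nx}.$$

Its function $g$ is constant on each $I_n$, and $\|f\|_K^2=\frac12\sum_n\lambda_n^{-1}<\infty$. We have $T_f(0)=0$ and $T_f''=-\psi$. Therefore $f$ differs from the entire function $f-T_f+T_f'(0)x$ by a non-zero function that is flat at $0$. By Theorems 2.3 and 2.1(3), $\mu$ is not determinate.

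Thus the monotonicity assumption in Theorem 2.9(3) cannot be omitted, although Theorem 2.9(2) needs no such assumption. We do not have a characterisation of (P) for arbitrary spectral measures.
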